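# The Sharp Filter Size for Nearest-Neighbor Classification with Fly Bloom Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fly Bloom Filter classifier of Sinha and Ram stores each class in a filter of length $m$, using a hash modeled on fruit-fly olfaction. Their main theorem shows agreement with the nearest-neighbor classifier when the test point has a very close neighbor and either the data are binary or the test distribution is permutation invariant. We determine the filter length needed when the neighbor is only a constant factor closer than the other classes. Suppose the neighbor has correlation at least $\alpha$ with the test point, all other classes have correlation at most $\beta$, and each class has at most $n$ points. For real vectors with bounded standardized coordinates, in dimension at least a large multiple of $\ln n$, the threshold is
$$m=n^{\kappa\pm o(1)},\qquad \kappa=\frac{1+\beta}{\alpha-\beta}.$$
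Above it the classifier succeeds with high probability. Below it, every choice of hyper-parameters fails on some input with probability nearly $1/2$. We also give a guarantee for all test points at once, and one in which doubling dimension replaces $n$.

## 1 Introduction: How large must the filter be?

A fruit-fly represents an odor by a small set of active Kenyon cells. Each cell sums a few inputs, and only the most excited cells fire. Dasgupta et al. [7] turned this circuit into a hash function, FlyHash. In [6] they modeled the downstream synapses as a Bloom filter that detects novel odors. Sinha and Ram [17] obtained a single-pass classifier, FBFC, by keeping one such filter per class and predicting the class to which the test point is least novel.

Their main result [17, Theorem 2] says that FBFC agrees with the nearest-neighbor classifier (1-NNC) if the neighbor is within distance $O(1/s)$, where $s$ is the number of inputs per cell, and the filter is long enough. It is proved in two cases. For binary data, the neighbor must be $3s=\Omega(\log n)$ times closer than the other class. For real data, the test point must come from a permutation invariant distribution. Both cases replace the winner-take-all step by an idealized threshold. General real data, doubling assumptions and adversarial perturbations are left there as future work.

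We analyze the actual winner-take-all hash and allow any constant gap. Our contributions are:

- **A sufficient size.** A filter of length $n^{\kappa+o(1)}$ suffices for real data with bounded standardized coordinates, for binary and non-binary filters alike. At the cost of a factor about $d\ln m$, one random matrix serves all test points, including those chosen after seeing it (Theorem 2).
- **A matching lower bound.** Length $n^{\kappa-\varepsilon}$ is insufficient for every row density, hash sparsity and decay rate (Theorem 3). The row density used in the upper bound is also of the right order (Proposition 4).
- **A size independent of the sample.** If the classes have doubling dimension $k$, the factor $n^{\kappa+o(1)}$ can be replaced by $e^{O(k)}$ (Theorem 6).

Section 2 reviews earlier work, Section 3 defines the classifier, Section 4 presents the results, and Section 5 concludes. Complete proofs are in the Supplement.

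## 2 Related work

The closest results are those of [17] and their extension to $k$-nearest neighbors by Ram and Sinha [15]. The latter keeps the $O(1/s)$ distance condition and permutation invariance, and adds a margin between the classes. Both build on the novelty-score bounds of [6]. We know of no earlier lower bound on the length of these filters.

Expand-and-sparsify codes have also been analyzed for function approximation [8] and consistent classification [16]. Those analyses use dense projections, and their rates have a dimension in the exponent. They do not concern agreement with 1-NNC on a given training set.

Thresholded Gaussian projections are the spherical filters of near-neighbor search [3, 4, 9]. We borrow from that literature the calculation that two unit vectors with correlation $r$ both pass a threshold $t$ with probability about $e^{-t^2/(1+r)}$. Ahle and Knudsen [1] analyze thresholded random coordinate samples for set similarity. The exponent $\kappa$ is what the Gaussian calculation suggests. Our contribution is to prove that sparse binary rows with winner-take-all attain it, and that no tuning of them does better. The bridge is a moderate deviation theorem of Hu, Robinson and Wang [12].

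Space lower bounds for distance-sensitive Bloom filters [10] concern arbitrary data structures, whereas ours concerns FBFC. Our chaining argument for doubling sets follows the approach of Indyk and Naor [13].

## 3 The FlyHash Bloom Filter Classifier

Let $Q$ be the uniform distribution on vectors in $\{0,1\}^d$ with exactly $s$ ones, where $1\le s\le d/2$. The matrix $M$ has i.i.d. rows $\theta_1,\dots,\theta_m\sim Q$. The hash $h(x)\subseteq[m]$ consists of the $\rho$ indices with the largest values of $\theta_j^\top x$, with ties going to the smaller index.

**Training.** The training set $S$ has nonempty classes $S^1,\dots,S^L$, with $L\ge2$, and is fixed before $M$ is drawn. For a decay rate $c\in(0,1]$, the filter of class $l$ is
$$w_{lj}=(1-c)^{|\{x'\in S^l:\ j\in h(x')\}|},\qquad j\in[m],$$
with $0^0=1$. The case $c=1$ is the binary classifier of [17], and $c<1$ is its non-binary version. We call both FBFC.

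**Inference.** The prediction on $x$ is the class minimizing $F_l(x)=\sum_{j\in h(x)}w_{lj}$. Ties are broken uniformly at random.

## 4 Theoretical analysis

### 4.1 Preliminaries

Write $\langle u,v\rangle=\frac1d\sum_i u_iv_i$ and $\|v\|^2=\langle v,v\rangle$. For nonconstant $x$, let $\bar x$ be $x$ shifted and rescaled to have coordinate mean $0$ and $\|\bar x\|=1$. All rows have the same sum, so $h(x)=h(\bar x)$. The natural similarity is therefore the correlation
$$r(x,x')=\langle\bar x,\bar x'\rangle=1-\tfrac12\|\bar x-\bar x'\|^2,$$
and 1-NNC refers to Euclidean distance between standardized vectors. Our data lie in
$$\mathcal X_K=\{x\in\mathbb R^d\text{ nonconstant}:\ \|\bar x\|_\infty\le K\},\qquad K\ge1.$$
For example, $\mathcal X_K$ contains every vector in $[0,1]^d$ whose coordinates have standard deviation at least $1/K$.

Let $0\le\beta<\alpha\le1$ and $\kappa=(1+\beta)/(\alpha-\beta)$. A test point $x\in\mathcal X_K$ is **$(\alpha,\beta)$-separated** if some training point $x_*$, with label $y$, has $r(x,x_*)\ge\alpha$, while every training point with another label has $r(x,x')\le\beta$. Then 1-NNC predicts $y$.

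Put $\omega=\sqrt{s(1-s/d)}\ge\sqrt{s/2}$. For $v$ with coordinate mean zero, let $Z_v(\theta)=\theta^\top v/\omega$, and abbreviate $Z_{\bar x}$ to $Z_x$. Define
$$H(x,u)=\{\theta:Z_x(\theta)\ge u\},\qquad N(B)=|\{j:\theta_j\in B\}|.$$
The definition of $h$ gives two facts:

- **(W1)** If $N(H(x,u))\ge\rho$, then every $j\in h(x)$ has $\theta_j\in H(x,u)$.
- **(W2)** If $N(H(x,u))\le\rho$, then every $j$ with $\theta_j\in H(x,u)$ belongs to $h(x)$.

### 4.2 Connection to 1-NNC

We begin with the behavior of a single row.

**Lemma 1.** *There are absolute constants $\varepsilon_0,A_2,A_3>0$ with the following property. Let $t\ge1$ and suppose $E:=1+Kt^3/\sqrt s\le\varepsilon_0t^2$. Put*
$$t_\pm=t\pm\frac{A_2E}{t},\qquad p=\frac{e^{-t^2/2}}{t},\qquad P=\frac1t\exp\Big(-\frac{t^2}{1+\alpha}-A_3\big(E+t\sqrt{(1-\alpha)E}\big)\Big).$$
*Then for all $x,x'\in\mathcal X_K$:*

*(i) $Q(H(x,t_-))\ge8p$ and $Q(H(x,t_+))\le p/4$.*

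*(ii) If $r(x,x')\le\beta$, then $Q(H(x,t_-)\cap H(x',t_-))\le t^{-1}\exp(-t^2/(1+\beta)+A_3E)$.*

*(iii) If $r(x,x')\ge\alpha$, then $Q(H(x,t_+)\cap H(x',t_+))\ge P$.*

**Theorem 2.** *Fix $\gamma,c\in(0,1]$. There is $C=C(\gamma,c)$ such that the following holds. Let $\alpha-\beta\ge\gamma$, $n\ge C$, $\delta\in(0,1)$ and $CK^2\ln n\le s\le d/2$. Put*
$$\xi=1+\frac{K(\ln n)^{3/2}}{\sqrt s},\qquad R=\xi+\sqrt{(1-\alpha)\,\xi\ln n},\qquad m_0=C\,n^{\kappa}e^{CR}\sqrt{\ln n}.$$
*There is $p=n^{-\Theta(1)}$, not depending on $m$ or the data, such that for $\rho=\lceil pm\rceil$ and every training set in $\mathcal X_K$ with at most $n$ points per class:*

*(a) If $m\ge m_0\ln(|S|/\delta)$, then for each $(\alpha,\beta)$-separated $x$, FBFC agrees with 1-NNC on $x$ with probability at least $1-\delta$.*

*(b) If $m\ge m_0\,(d\ln m+\ln(L/\delta))$, then with probability at least $1-\delta$, FBFC agrees with 1-NNC on all $(\alpha,\beta)$-separated points simultaneously.*

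For every $\varepsilon>0$ this gives $m_0\le n^{\kappa+\varepsilon}$ once $n\ge C'$ and $s\ge C'K^2\ln n$, where $C'=C'(\gamma,c,\varepsilon)$. If $s\ge K^2\ln^3n$, then $m_0=n^\kappa e^{O(\sqrt{\ln n})}$.

*Proof (sketch).* A row fires for both $x$ and its neighbor with probability about $e^{-t^2/(1+\alpha)}$. It fires for both $x$ and some point of a given wrong class with probability at most about $ne^{-t^2/(1+\beta)}$. At the smallest $t$ for which the first quantity dominates, it equals about $n^{-\kappa}$. So about $n^\kappa$ rows suffice to observe the difference. See Supplement S3.

**Unbounded coordinates.** The random rotation idea of Ailon and Chazelle [2] extends part (a) to arbitrary nonconstant vectors. Center the data, pad with zeros if $d$ is too small, and apply one uniformly random rotation of the hyperplane $\mathbf 1^\perp$. Correlations are unchanged. By the spherical cap bound, each standardized coordinate exceeds $K$ in absolute value with probability at most $2e^{-K^2/4}$. Thus $K^2=4\ln(2d(|S|+1)/\delta)$ works with probability $1-\delta$. This preprocessing modifies the algorithm, and none of our theorems uses it.

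### 4.3 A matching lower bound

**Theorem 3.** *Fix $0\le\beta<\alpha\le1$ and $\varepsilon,\eta>0$. There are constants $K,C$ such that the following holds for every $n\ge C$ and every even $d\ge C\ln n$. For all*
$$m\le n^{\kappa-\varepsilon},\qquad 1\le\rho\le m,\qquad 1\le s\le d/2,\qquad c\in(0,1],$$
*there are a two-class training set in $\mathcal X_K$, with at most $n$ points per class, and an $(\alpha,\beta)$-separated point on which FBFC disagrees with 1-NNC with probability at least $1/2-\eta$.*

The instance depends on the hyper-parameters but not on $M$. Rows with $d/2<s<d$ do not help, because complementing the rows and negating the data leaves the hash unchanged. Theorems 2(a) and 3 show that $\kappa$ is the exact exponent for every sufficiently large constant $K$.

*Proof (sketch).* If $s=O(1+\ln(m/\rho))$, we construct two negatively correlated points that usually have the same hash. Otherwise we take the wrong class to be $n$ noisy copies of the test point. Depending on $\rho/m$, either this class covers the whole hash of the test point, or it covers more of it than the neighbor does, or the neighbor covers none of it. See Supplement S4.

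The first construction also shows that rows cannot be much sparser than Theorem 2 requires.

**Proposition 4.** *Let $K\ge5$, $d\ge K^2$ and $s\le K^2\ln(m/\rho)/48$. There are a two-point training set in $\mathcal X_K$ and a $(1,0)$-separated point on which FBFC disagrees with 1-NNC with probability at least $1/2-2\sqrt{\rho/m}$.*

In Theorem 2, $\ln(m/\rho)=\Theta(\ln n)$. At that sparsity, $s=\Omega(K^2\ln n)$ is therefore necessary however large $m$ is. In particular, the unmodified classifier does need a bound on the standardized coordinates.

### 4.4 Special case I: Binary data

Let all points be binary with exactly $b\le d/2$ ones, and put $D_b=2b(1-b/d)$. They lie in $\mathcal X_K$ with $K^2=d/b$. Since $\|x-x'\|_1=2(b-x^\top x')$, we have $r(x,x')=1-\|x-x'\|_1/D_b$. Theorem 2(a) gives the following.

**Corollary 5.** *Fix $\alpha,\beta,\varepsilon,c$. There is $C$ such that the following holds for $n\ge C$, $C(d/b)\ln n\le s\le d/2$, $m\ge n^{\kappa+\varepsilon}\ln(|S|/\delta)$ and a suitable $\rho$. Suppose the nearest neighbor of $x$ is within $\ell_1$ distance $(1-\alpha)D_b$, and all points with other labels are at distance at least $(1-\beta)D_b$. Then FBFC agrees with 1-NNC on $x$ with probability at least $1-\delta$.*

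The distance conditions of [17, Theorem 3] are the case $\beta=0$, $\alpha=1-1/(3s)$. Corollary 5 allows any constant distance ratio above $1$ in place of $3s$. For example, with $\beta=0$ and a neighbor twice as close, length $n^{2+\varepsilon}\ln(|S|/\delta)$ suffices.

In the regime $\beta=0$, $1-\alpha=O(1/\ln n)$, Theorem 2 with $s\ge K^2\ln^3n$ gives $m=O(n\sqrt{\ln n}\,\ln(|S|/\delta))$. This is within logarithmic factors of the bound in [17] for idealized thresholds, but uses denser rows. We claim no improvement of the size in that regime.

### 4.5 Special case II: Classes of low doubling dimension

A set has doubling dimension at most $k$ if each of its balls can be covered by $2^k$ balls of half the radius, with centers in the set.

**Theorem 6.** *Fix $\gamma,c\in(0,1]$. There is $C=C(\gamma,c)$ such that the following holds. Let $\alpha-\beta\ge\gamma$ and $\delta\in(0,1)$. Let $S$ be a training set in $\mathcal X_K$ of any size, whose standardized classes have Euclidean doubling dimension at most $k$, where $k\ge1$. Suppose*
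$$CK^2k\ln^2d\le s\le d/2,\qquad m\ge e^{Ck}\big(d\ln m+\ln(L/\delta)\big).$$
*Then for $\rho=\lceil pm\rceil$ with a suitable $p=e^{-\Theta(k)}$, with probability at least $1-\delta$, FBFC agrees with 1-NNC on all $(\alpha,\beta)$-separated points simultaneously.*

Any $n$ points have doubling dimension at most $\log_2n$. Hence Theorem 3 shows that exponential dependence on $k$ is unavoidable.

## 5 Conclusions and future work

FBFC reproduces the nearest-neighbor prediction under any constant correlation gap, and its worst-case filter length is $n^{(1+\beta)/(\alpha-\beta)\pm o(1)}$. The guarantee extends to adversarial test points, and the length is independent of $n$ for classes of bounded doubling dimension.

Our constants are not explicit, and the results require $d$ to be at least of order $K^2\ln n$, or $K^2k\ln^2d$. Because of the condition on $K$, they do not formally contain the permutation invariant case of [17]. We leave open the exact exponent for binary data of a fixed density, which may be smaller than $\kappa$, and the best exponent for a Bloom filter classifier with an arbitrary hash.

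# Supplement

## S1 Auxiliary results

We use four published results. In (F1) and (F2), $v\neq0$ has coordinate mean zero.

**(F1) Moderate deviations** [12, Theorem 1.1]. Let $\Psi$ be the standard normal upper tail. There is an absolute constant $A$ such that, if $\|v\|_\infty\le K'\|v\|$ and $0\le u\le\omega/(AK')$, then
$$\left|\ln\frac{Q(Z_v\ge u\|v\|)}{\Psi(u)}\right|\le\frac{A(1+u)^3K'}{\omega}.$$
Here we have bounded the standardized third absolute moment in [12] by $K'$.

**(F2) Sampling without replacement.** By [11, Theorem 4], the Hoeffding and Bernstein bounds for sampling with replacement apply to $\theta^\top v$. For $u>0$,
$$Q(|Z_v|\ge u)\le2e^{-u^2/(4\|v\|_\infty^2)},\qquad Q\Big(Z_v>2\|v\|\sqrt u+\frac{\|v\|_\infty u}{2\sqrt s}\Big)\le e^{-u}.$$

**(F3) Relative deviations** (Vapnik–Chervonenkis; see [5, Theorem 5.1]). Let $\mathcal B$ be a family of sets with growth function $\Pi$, and let $D=4\ln(8\Pi(2m)/\delta)$. With probability at least $1-\delta$, every $B\in\mathcal B$ satisfies $mQ(B)-N(B)\le\sqrt{D\,mQ(B)}$ and $N(B)-mQ(B)\le\sqrt{D\,N(B)}$. Consequently,
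$$\tfrac12mQ(B)-D\le N(B)\le2mQ(B)+D.$$

**(F4) Kolmogorov's lower bound** [14, Lemma 8.1]. For each $\zeta>0$ there are $u_\zeta,e_\zeta>0$ with the following property. Let $W$ be a sum of independent centered variables bounded in absolute value by $a$, with total variance $\sigma^2$. If $u\ge u_\zeta\sigma$ and $ua\le e_\zeta\sigma^2$, then $\Pr(W>u)\ge\exp(-(1+\zeta)u^2/(2\sigma^2))$.

## S2 Proof of Lemma 1

The hypothesis gives $Kt/\sqrt s\le\varepsilon_0$. Also, $\Psi(u)$ is within absolute constant factors of $u^{-1}e^{-u^2/2}$ for $u\ge1/2$. So for small $\varepsilon_0$, (F1) yields an absolute constant $A_1$ such that
$$\left|\ln\big(t\,Q(Z_v\ge u)\big)+\frac{u^2}{2\|v\|^2}\right|\le A_1E \tag{S1}$$
whenever $v$ has mean zero, $\frac12\le\|v\|\le1$, $\|v\|_\infty\le K$ and $t/2\le u\le3t$.

Set $A_2=2A_1+3$ and $B=\sqrt{4A_1+4}$. Decrease $\varepsilon_0$ so that $A_2\varepsilon_0\le\frac12$ and $B\sqrt{\varepsilon_0}+B^2\varepsilon_0\le\frac12$. Then $t_\pm\in[t/2,3t/2]$.

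**(i)** We have $t_-^2\le t^2-\frac32A_2E$ and $t_+^2\ge t^2+2A_2E$. By (S1) and $E\ge1$, the two probabilities are at least $pe^{9/4}\ge8p$ and at most $pe^{-3}\le p/4$, respectively.

**(ii)** As $a$ goes from $0$ to $\frac12$, the squared norm of $v=(1-a)\bar x+a\bar x'$ goes from $1$ to $(1+r(x,x'))/2$. Choose $a$ with $\|v\|^2=(1+\beta)/2$. If $Z_x$ and $Z_{x'}$ are both at least $u$, then so is $Z_v$. Hence, for $t/2\le u\le t$,
$$Q(H(x,u)\cap H(x',u))\le t^{-1}\exp\Big(-\frac{u^2}{1+\beta}+A_1E\Big). \tag{S2}$$
Take $u=t_-$ and use $t_-^2\ge t^2-2A_2E$. This proves (ii) for any $A_3\ge A_1+2A_2$.

**(iii)** Let $v_0=(\bar x+\bar x')/2$ and $v_1=(\bar x-\bar x')/2$. These vectors are orthogonal, and $\min(Z_x,Z_{x'})=Z_{v_0}-|Z_{v_1}|$. Put
$$\sigma=\|v_0\|,\qquad \nu=\|v_1\|+\frac{B\sqrt E}{t},\qquad \Delta=B\nu\sqrt E,\qquad u=t_++\Delta,\qquad a=\frac{\Delta\sigma^2}{u\nu^2}.$$
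Then $\Delta\le t/2$, $t\le u\le2t$ and $0<a\le1$. The vectors $v_0\pm av_1$ are therefore convex combinations of $\bar x$ and $\bar x'$, and (S1) applies to them. Their squared norms are at most $\sigma^2+a^2\nu^2$, and the choice of $a$ gives
$$\frac{(u+a\Delta)^2}{\sigma^2+a^2\nu^2}=\frac{u^2}{\sigma^2}+\frac{\Delta^2}{\nu^2}=\frac{u^2}{\sigma^2}+B^2E.$$
The event $\{Z_{v_0}\ge u,\ \pm Z_{v_1}\ge\Delta\}$ implies $Z_{v_0\pm av_1}\ge u+a\Delta$. Thus
$$\begin{aligned}Q(Z_{v_0}\ge u,\ |Z_{v_1}|<\Delta)&\ge t^{-1}e^{-u^2/(2\sigma^2)}\big(e^{-A_1E}-2e^{A_1E-B^2E/2}\big)\\&\ge\tfrac12t^{-1}e^{-u^2/(2\sigma^2)-A_1E}.\end{aligned}$$
On the event on the left, $Z_x$ and $Z_{x'}$ are both at least $t_+$. Finally, $2\sigma^2\ge1+\alpha$, $\|v_1\|^2\le1-\alpha$, and
$$u^2-t^2\le3t(u-t)\le3\big(A_2E+B^2E+Bt\sqrt{(1-\alpha)E}\big).$$
This proves (iii) for a large enough absolute constant $A_3$. ∎

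## S3 Proof of Theorem 2

We first pass from one row to the whole classifier.

**Lemma S1.** *In the setting of Lemma 1, let $S$ be a training set in $\mathcal X_K$, let $\rho=\lceil pm\rceil$, and let $U_l=\bigcup_{x'\in S^l}H(x',t_-)$. Suppose that for every $(\alpha,\beta)$-separated $x$ with nearest-neighbor label $y$, and every $l\ne y$,*
$$Q(H(x,t_-)\cap U_l)\le cP/16. \tag{S3}$$
*There is an absolute constant $A_4$ such that the conclusion of Theorem 2(a) holds if $cmP\ge A_4\ln(|S|/\delta)$, and the conclusion of Theorem 2(b) holds if $cmP\ge A_4(d\ln m+\ln(L/\delta))$.*

*Proof.* For (a), apply (F3) to the following sets:

- $H(z,t_\pm)$ for $z\in S\cup\{x\}$;
- $H(x,t_+)\cap H(x_*,t_+)$;
- $H(x,t_-)\cap U_l$ for $l\in[L]$.

There are at most $6|S|$ of them. For (b), apply (F3) to all sets $H\cap H'\cap U$, where $H,H'$ are closed halfspaces and $U\in\{\mathbb R^d,U_1,\dots,U_L\}$. This family contains the sets above for every $x$. By Sauer's lemma, $\Pi(2m)\le(L+1)(2m+1)^{2(d+1)}$.

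In both cases a large $A_4$ ensures $1\le D\le cmP/16$. We work on the event in (F3).

Since $P\le p$, we have $D\le mp/16$ and $mp\le\rho\le2mp$. For $z\in S\cup\{x\}$, Lemma 1(i) gives
$$N(H(z,t_-))\ge4mp-D\ge\rho,\qquad N(H(z,t_+))\le mp/2+D\le\rho.$$
By (W2) and Lemma 1(iii),
$$|h(x)\cap h(x_*)|\ge mP/2-D\ge7mP/16.$$
Each index in this intersection has $w_{yj}\le1-c$, so $F_y(x)\le\rho-7cmP/16$.

Now let $l\neq y$. By (W1), an index $j\in h(x)$ with $w_{lj}<1$ has $\theta_j\in H(x,t_-)\cap U_l$. By (S3), there are at most $cmP/8+D\le3cmP/16$ such indices. Hence $F_l(x)\ge\rho-3cmP/16>F_y(x)$. ∎

*Proof of Theorem 2.* Write $\ell=\ln n$, and let
$$g=\frac1{1+\beta}-\frac1{1+\alpha}\in\Big[\frac\gamma4,\frac12\Big],\qquad t^2=\frac{\ell+C_1R}{g},$$
where $C_1=C_1(\gamma,c)$ is chosen below.

We have $\xi/\ell\le1/\ln C+1/\sqrt C$ and $R/\ell\le\xi/\ell+\sqrt{\xi/\ell}$. So for any given $C_1$, a large $C$ ensures $C_1R\le\ell$. Then $2\ell\le t^2\le8\ell/\gamma$ and $E\le(8/\gamma)^{3/2}\xi$. For large $C$ it follows that $E\le\varepsilon_0t^2$, and that
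$$E+t\sqrt{(1-\alpha)E}\le C_2R,$$
where $C_2$ depends only on $\gamma$ and not on $C_1$.

Choose $C_1=2A_3C_2+\ln(16/c)$. Lemma 1(ii), a union bound over class $l$, and $R\ge1$ give
$$\frac{Q(H(x,t_-)\cap U_l)}{P}\le\exp(\ell-gt^2+2A_3C_2R)\le\frac c{16}.$$
This is (S3). Since $1/(g(1+\alpha))=\kappa\le2/\gamma$,
$$\frac1P\le t\,n^\kappa\exp\big((\kappa C_1+A_3C_2)R\big).$$
Thus $A_4/(cP)\le m_0$ for large $C$, and Lemma S1 gives both parts. Finally, $p=n^{-\Theta(1)}$ because $t^2=\Theta(\ell)$. ∎

## S4 Proofs of Proposition 4 and Theorem 3

In all our instances, class 1 is a single point $x_*$ and class 0 consists of points $x_1,x_2,\dots$. Put
$$X=|h(x)\cap h(x_*)|,\qquad Y=\Big|h(x)\cap\bigcup_ih(x_i)\Big|,\qquad \Lambda=\ln(m/\rho).$$
Then $F_1(x)=\rho-cX$ and $F_0(x)\le\rho-cY$. For every $c$, FBFC therefore disagrees with 1-NNC with probability at least $\frac12\Pr(Y\ge X)$.

### S4.1 Distant points with equal hashes

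**Lemma S2.** *Let $K\ge5$ and $d\ge K^2$. There are $z,z'\in\mathcal X_K$ with $r(z,z')<0$ such that:*

*(i) If $s\le K^2\Lambda/48$, then $\Pr(h(-z)\ne h(-z'))\le4e^{-\Lambda/2}$.*

*(ii) $\Pr(h(z)\ne h(z'))\le6se^\Lambda/K^2$.*

*Proof.* Take disjoint sets $I_1,I_2\subset[d]$ of size $\lceil2d/K^2\rceil$, and let $a=|I_1|/d$. Then $2/K^2\le a\le3/K^2\le1/8$. Define
$$z=\mathbf 1_{I_1}+\tfrac a2\mathbf 1_{I_2},\qquad z'=\tfrac a2\mathbf 1_{I_1}+\mathbf 1_{I_2}.$$
Their covariance over coordinates is $a^2-a^2(1+a/2)^2<0$. Each has entries in $[0,1]$ and variance at least $a-a^2(1+a/2)^2\ge a/2\ge K^{-2}$. So both lie in $\mathcal X_K$.

Call a row *empty* if it has no one in $I_1\cup I_2$. Both $\theta^\top z$ and $\theta^\top z'$ are zero for empty rows and positive for all other rows.

(i) If at least $\rho$ rows are empty, then $h(-z)$ and $h(-z')$ both consist of the first $\rho$ empty rows. Since $s\le d/2$, a row is empty with probability at least $(1-4a)^s\ge e^{-8as}\ge e^{-\Lambda/2}$. The number of empty rows is thus binomial with mean at least $\rho e^{\Lambda/2}$. The claim is trivial if $e^{\Lambda/2}<2$, and otherwise follows from Chebyshev's inequality.

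(ii) If at most $\rho$ rows are nonempty, then $h(z)$ and $h(z')$ both consist of those rows followed by the first empty ones. The expected number of nonempty rows is at most $2asm$. Apply Markov's inequality. ∎

*Proof of Proposition 4.* Take $x=x_*=-z$ and $x_1=-z'$. On the event $h(-z)=h(-z')$ we have $Y=X=\rho$. Apply Lemma S2(i). ∎

### S4.2 Proof of Theorem 3

Suppose the theorem fails for some $\alpha,\beta,\varepsilon,\eta$. Taking $K=C=1,2,\dots$ gives a sequence of parameter choices $(n,d,m,\rho,s,c)$ with
$$n\to\infty,\qquad d/\ln n\to\infty,\qquad m\le n^{\kappa-\varepsilon}.$$
For every fixed $K$, all but finitely many of these choices admit no instance in $\mathcal X_K$ with disagreement probability at least $1/2-\eta$. We obtain a contradiction by constructing such instances along a subsequence.

Write $\ell=\ln n$. Pass to a subsequence on which $\Lambda$ and $s/(1+\Lambda)$ converge in $[0,\infty]$, and $\Lambda/\ell\to\lambda\in[0,\kappa]$.

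**Sparse rows: $s/(1+\Lambda)$ is bounded.** If $\Lambda\to\infty$, Proposition 4 with a large fixed $K$ gives the contradiction. If $\Lambda$ is bounded, then so is $s$. In that case take $x=x_*=z$ and $x_1=z'$ from Lemma S2(ii), with $K$ fixed and so large that $6se^\Lambda/K^2\le\eta$.

**Dense rows: $s/(1+\Lambda)\to\infty$.** We construct instances in $\mathcal X_2$ with $\Pr(Y\ge X)\to1$.

Let $\zeta>0$ be a small constant, chosen at the end in terms of $\alpha,\beta,\varepsilon,\lambda$. The constants in $O(\zeta)$ depend only on $\alpha$ and $\beta$. All inequalities are for sufficiently late terms of the sequence.

Put $T=\sqrt{2\Lambda}$. For this proof only, define $t_\pm$ and $\beta'$ as follows:

- If $\lambda>0$: $t_-=(1-\zeta)T$, $t_+=(1+2\zeta)T$ and $\beta'=\beta-\zeta$.
- If $\lambda=0$: $t_-=-\infty$, $t_+=2T+t_0$ and $\beta'=-\zeta$, where $t_0=\min(s,\ell)^{1/4}$.

In both cases $t_+\to\infty$ and $t_+=o(\sqrt s)$. By (F1), whenever $u\to\infty$ and $u=o(\sqrt s)$,
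$$Q(H(z,u))=e^{-(1+o(1))u^2/2}\quad\text{uniformly over }z\in\mathcal X_2. \tag{S4}$$

**Step 1: the instance.** Let $x\in\{\pm1\}^d$ have coordinate sum zero. Obtain $x_*$ by flipping $\lfloor(1-\alpha)d/4\rfloor$ coordinates of each sign, so that $\alpha\le r(x,x_*)\le\alpha+4/d$.

Draw $x_1,\dots,x_n$ independently. Each coordinate of $x_i$ independently equals that of $x$ with probability $(1+\beta')/2$, and is flipped otherwise. Call the draw *valid* if every $x_i$ lies in $\mathcal X_2$ and has $r(x,x_i)\le\beta$.

The draw is valid if every $x_i$ has coordinate mean within $\zeta/4$ of $0$ and $\langle x,x_i\rangle\le\beta'+\zeta/2$. By Hoeffding's inequality, it is invalid with probability at most $4ne^{-\zeta^2d/32}$. This is eventually smaller than any fixed power of $1/n$.

Define
$$W_i(\theta)=\omega^{-1}\Big(\theta-\frac sd\mathbf 1\Big)^{\!\top}x_i,\qquad U=\{\theta:\max_iW_i(\theta)\ge t_+\}.$$
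The coordinates of $x_i$ have standard deviation at most $1$. So for a valid draw, $W_i(\theta)\ge t_+$ implies $\theta\in H(x_i,t_+)$.

**Step 2: winner-take-all.** We claim that, uniformly over valid draws, the following hold with probability $1-o(1)$ over $M$:

- **(a)** For $z\in\{x,x_*\}$, every $j\in h(z)$ has $\theta_j\in H(z,t_-)$.
- **(b)** Every $j$ with $\theta_j\in H(x,t_+)$ lies in $h(x)$.
- **(c)** Every $j$ with $\theta_j\in H(x,t_-)\cap U$ lies in some $h(x_i)$.

Let $\mu_-=e^\Lambda Q(H(x,t_-))$ and $\mu_+=e^\Lambda\sup_{z\in\mathcal X_2}Q(H(z,t_+))$. If $\lambda>0$, then (S4) gives $\mu_-\to\infty$, $\mu_-\le e^{2\zeta\Lambda}$ and $\mu_+\le e^{-4\zeta\Lambda}$. If $\lambda=0$, then $\mu_-=e^\Lambda$ and $\mu_+\le e^{\Lambda-t_+^2/4}\le e^{-\Lambda-t_0^2/4}$. In both cases
$$\mu_+\to0,\qquad \mu_+\mu_-\to0.$$

Statement (a) is trivial if $\lambda=0$. Otherwise $N(H(z,t_-))$ is binomial with mean $\rho\mu_-$ for both choices of $z$, so Chebyshev's inequality and (W1) give (a). Statement (b) fails with probability at most $\mu_+$, by Markov's inequality and (W2).

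For (c), condition on $\theta_j\in H(x,t_-)\cap U$ and pick $i$ with $\theta_j\in H(x_i,t_+)$. If $j\notin h(x_i)$, then at least $\rho$ other rows lie in $H(x_i,t_+)$. This has conditional probability at most $\binom m\rho(\rho\mu_+/m)^\rho\le(e\mu_+)^\rho$. Summing over $j$, statement (c) fails with probability at most
$$\rho\mu_-(e\mu_+)^\rho\le e\mu_+\mu_-\to0,$$
where we used $e\mu_+\le\frac12$.

**Step 3: the chance that one point covers a row.** Let $B=2\sqrt{\kappa+1}$ and $G=\{\theta:|Z_x(\theta)|\le B\sqrt\ell\}$. By (F2), $Q(G^c)\le2n^{-\kappa-1}$. Put $\psi=\lambda(1-\beta)/(1+\beta)$. We claim that, over the draw of $x_i$,
$$\Pr(W_i(\theta)\ge t_+)\ge n^{-\psi-O(\zeta)}\quad\text{for all }\theta\in G\cap H(x,t_-). \tag{S5}$$

For fixed $\theta$, the variable $W_i(\theta)$ has mean $\beta'Z_x(\theta)$ and variance $1-\beta'^2$. It is a sum of independent terms, each bounded by $2/\omega$ after centering.

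If $\lambda>0$, the required deviation from the mean is at most
$$u=t_+-\beta t_-+\zeta B\sqrt\ell=\big((1-\beta)\sqrt{2\lambda}+O(\zeta)\big)\sqrt\ell.$$
Here $u\to\infty$ and $u=o(\omega)$, because $s/\ell\to\infty$. So (F4) with parameter $\zeta$ gives (S5).

If $\lambda=0$, the required deviation is at most $u=t_++\zeta|Z_x(\theta)|$, and $u\to\infty$. Since $|Z_x|\le s/\omega$, we have $2u/\omega\le4\zeta+o(1)$. For small $\zeta$, (F4) therefore applies with parameter $1$. On $G$ we have $u^2\le(\zeta^2B^2+o(1))\ell$, which gives (S5).

**Step 4: comparing the classes.** There are three cases.

*Case $\psi<1$.* For small $\zeta$, the right side of (S5) is at least $n^{-\psi'}$ for a constant $\psi'<1$. The expected $Q$-measure of $(G\cap H(x,t_-))\setminus U$ is then at most $\exp(-n^{1-\psi'})$. By Markov's inequality, some valid draw makes this measure at most $2\exp(-n^{1-\psi'})$. Fix such a draw.

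Since $m\le n^\kappa$, with probability $1-o(1)$ no row falls in this set or in $G^c$. By (a) and (c), every index in $h(x)$ then lies in some $h(x_i)$. Thus $Y=\rho\ge X$.

In the remaining two cases $\psi\ge1$, so $\lambda>0$. Put $\varphi=2\lambda/(1+\alpha)$. By (a),
$$X\le N_1:=N\big(H(x,t_-)\cap H(x_*,t_-)\big).$$
Applying (F1) to $(x+x_*)/2$, whose squared norm is $(1+\alpha)/2+o(1)$, gives $\mathbb EN_1\le mP_1$ with $P_1=n^{-\varphi+O(\zeta)}$.

*Case $\psi\ge1$ and $\varphi>\kappa-\varepsilon$.* For small $\zeta$ we have $mP_1\to0$. So for any valid draw, $X=0\le Y$ with probability $1-o(1)$.

*Case $\psi\ge1$ and $\varphi\le\kappa-\varepsilon$.* By (S4) and $\lambda\le\kappa$, we have $Q(G\cap H(x,t_+))\ge n^{-\lambda-O(\zeta)}$. By (S5) and the inequality $1-(1-q)^n\ge\frac12\min(1,nq)$, each $\theta$ in this set lies in $U$ with probability at least $n^{1-\psi-O(\zeta)}$.

Note that $\lambda+\psi=2\lambda/(1+\beta)$. Invalid draws have probability smaller than any power of $1/n$, so some valid draw satisfies
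$$P_0:=Q(H(x,t_+)\cap U)\ge n^{1-2\lambda/(1+\beta)-O(\zeta)}.$$
Fix such a draw. Since $2\lambda/(1+\beta)-\varphi=\varphi/\kappa\le1-\varepsilon/\kappa$, for small $\zeta$ we have
$$J:=P_0/P_1\ge n^{\varepsilon/\kappa-O(\zeta)}\to\infty.$$
By (b) and (c), $Y\ge N_0:=N(H(x,t_+)\cap U)$, which is binomial with mean $mP_0$.

If $mP_1\le J^{-1/2}$, then $N_1=0$ except with probability $J^{-1/2}$. Otherwise $mP_0\ge J^{1/2}$, and Chebyshev's and Markov's inequalities give
$$\Pr(N_0<mP_0/2)\le4J^{-1/2},\qquad \Pr(N_1>mP_0/2)\le2/J.$$
Either way, $\Pr(Y\ge X)\to1$. This is the required contradiction. ∎

## S5 Proof of Theorem 6

We verify (S3) with $t^2=C_1k$. The constants are chosen in this order: an integer $j_0=j_0(\gamma)\ge1$, then $C_1\ge j_0$, then $C$. The ratio $E/t^2=t^{-2}+Kt/\sqrt s$ can be made smaller than any constant depending on $\gamma$ by increasing $C_1$ and then $C$. In particular, Lemma 1 applies. Put $\Delta=\gamma t/32$.

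**Chaining.** Let $\mathcal T$ be the set of standardized points of class $l$. Its diameter is at most $2$. For $j_i=2^ij_0$, the doubling assumption gives a net $\mathcal T_i\subseteq\mathcal T$ of radius $2^{1-j_i}$ and size at most $2^{kj_i}$. Let $\pi_i$ map each point to its nearest point in $\mathcal T_i$.

Let $I\ge0$ be the least index with $2^{1-j_I}\le1/d$, so that $2^I\le2\log_2(2d)$. For $z\in\mathcal T$,
$$z-\pi_0z=(z-\pi_Iz)+\sum_{i=1}^I(\pi_iz-\pi_{i-1}z).$$
By Cauchy–Schwarz, $|Z_{z-\pi_Iz}|\le\sqrt{2d}\,\|z-\pi_Iz\|\le1$.

At level $i$ there are at most $e^{2kj_i}\le e^{2^{i+1}t^2}$ increments $v$. Each has $\|v\|\le2^{2-j_{i-1}}$ and $\|v\|_\infty\le2K$. Apply the second bound of (F2) to each with $u=2^{i+2}t^2$. Outside a set of rows of measure at most $\sum_{i\ge1}e^{-2^{i+1}t^2}\le e^{-2t^2}$, we obtain
$$\max_{z\in\mathcal T}Z_{z-\pi_0z}\le1+2^{7-j_0}t+\frac{16Kt^2\log_2(2d)}{\sqrt s}\le\Delta.$$
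The last inequality holds when $j_0$, $C_1$ and $C$ are large enough.

**Reduction to the coarse net.** Let $x$ be separated, with nearest-neighbor label $y\neq l$. Outside the exceptional set, a row in $H(x,t_-)\cap U_l$ lies in $H(x,u)\cap H(z,u)$ for some $z\in\mathcal T_0$, where $u=t_--\Delta$. For small $E/t^2$, we have $u\ge t/2$ and $u^2\ge t^2-2A_2E-\gamma t^2/16$. Inequality (S2) and the definition of $P$ then give
$$Q(H(x,t_-)\cap U_l)\le\frac{2^{kj_0}}t\exp\Big(-\frac{t^2}{1+\beta}+\frac{3\gamma t^2}{32}\Big)+e^{-2t^2},$$
$$P\ge\frac1t\exp\Big(-\frac{t^2}{1+\alpha}-\frac{\gamma t^2}{32}\Big).$$
Since $\frac1{1+\beta}-\frac1{1+\alpha}\ge\gamma/4$, the ratio of the two left sides is at most
$$2^{kj_0}e^{-\gamma t^2/8}+te^{-t^2/2}.$$
This is at most $c/16$ for large $C_1$, which proves (S3).

Finally, $1/P\le e^{2t^2}=e^{2C_1k}$ and $p=e^{-\Theta(k)}$. The second conclusion of Lemma S1 completes the proof. ∎
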